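# How Far Can Empirical Kernel Eigenvalues Overshoot? A Distribution-Free Envelope for Kernel PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent bounds on the reconstruction error of kernel PCA rest on assumption (C): each empirical eigenvalue is at most a constant multiple of the corresponding population eigenvalue $\lambda_\ell$. We ask when the population spectrum alone forces (C), for all indices and all sample sizes at once. We show that when the data arrive on a Poisson clock, the entire history of the empirical spectrum is stochastically dominated by the decreasing rearrangement of $(\lambda_j/U_j)_j$, where the $U_j$ are independent uniform variables. Only a finite trace is assumed. For the top eigenvalue this is an identity in law: for every kernel, it stays forever below $u>\lambda_1$ with probability exactly $\det(I-\Sigma/u)$. We deduce an explicit necessary and sufficient condition for a spectrum to force (C). Polynomial decay forces it, with asymptotic constant at most Hardy's constant. Stretched exponential decay forces it with constant at most $e$, but geometric decay does not. As an application, we find the worst-case order of the reconstruction error in interpolation space norms under polynomial decay, for every number of components and every sample size.

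## 1 Introduction

Kernel principal component analysis (Schölkopf et al., 1998) summarizes a distribution $P$ by the leading eigenfunctions of the covariance operator $\Sigma=\mathbb E[\Phi(X)\otimes\Phi(X)]$, where $\Phi(x)=k(x,\cdot)$. In practice one diagonalizes the normalized kernel matrix of $n$ observations. Its eigenvalues $\widehat\lambda_{n,1}\ge\widehat\lambda_{n,2}\ge\cdots$ stand in for the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$.

Anonymous (n.d.) bounds the reconstruction error of this procedure in interpolation space norms under the hypothesis

$$\widehat\lambda_{n,\ell}\le \mathcal C\lambda_\ell,\qquad\text{with }\mathcal C\text{ independent of }\ell. \tag{C}$$

That paper identifies a gap in the argument for (C) used by Rudi et al. (2013) and Sriperumbudur & Sterge (2022). It then verifies (C) in two models, for samples that are large compared with $\ell$. When $\lambda_j\asymp j^{-\beta}$, it requires $n\gtrsim\ell^{2\beta}$.

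Such verifications rely on concentration, which can fail when $\ell$ is large compared with $n$. However, (C) is one-sided, and an eigenvalue can be estimated very badly without being overestimated. This suggests a question: *for which spectra does (C) hold automatically, whatever the eigenfunctions, at every index and every sample size?*

### 1.1 Related Works

**Concentration of kernel eigenvalues.** The absolute error bounds of Koltchinskii & Giné (2000) and Rosasco et al. (2010) were refined to relative ones by Braun (2006) and Araya Valdivia (2018). For bounded kernels, the operator Bernstein inequality, used in both directions, gives (C) when $\lambda_\ell\gtrsim(\log n)/n$. Barzilai & Shamir (2023, Theorem 1) reach all $\ell\le n$, at the cost of a logarithm and a factor that depends on supremum norms of the features. Stankewitz & Wahl (2026) obtain much finer estimates under a local Weyl law and a relative rank condition. These works also give lower bounds on eigenvalues, which we do not address.

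**Distribution-free bounds.** Shawe-Taylor et al. (2005) showed that $\mathbb E\sum_{j>m}\widehat\lambda_{n,j}\le\sum_{j>m}\lambda_j$; see also Haas et al. (2023, Proposition F.11). Under polynomial decay this gives $\mathbb E\widehat\lambda_{n,\ell}=O(\lambda_\ell)$ for each pair $(n,\ell)$, but it does not control the supremum over pairs. The matrix Ville inequality of Wang & Ramdas (2025) is uniform in $n$. It gives $\mathbb P(\sup_n\widehat\lambda_{n,1}>u)\le\operatorname{tr}\Sigma/u$, which concerns only the top eigenvalue and is trivial for $u\le\operatorname{tr}\Sigma$.

**Ballot theorems and maximal inequalities.** In dimension one, our identity is the ballot theorem for compound Poisson processes (Takács, 1967), a relative of the theorem of Daniels (1945). Dominating the maximum of a martingale by a Hardy-type transform goes back to Blackwell & Dubins (1963). Our use of a function of the current state and the running maximum follows Azéma & Yor (1979). The fact that determinants commute with expectation for independent rank-one sums was exploited by Marcus et al. (2015) and, for Poisson sample sizes, by Dereziński et al. (2020). Our lower bounds use the infinite urn scheme of Karlin (1967).

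Table 1: Upper bounds on $\widehat\lambda_{n,\ell}/\lambda_\ell$ when $\lambda_j\asymp j^{-\beta}$.

| | Further assumption | Range | Bound |
|---|---|---|---|
| Anonymous (n.d.) | bounded kernel | $\ell\lesssim n^{1/(2\beta)}$ | $2$, for fixed $n$ |
| Operator Bernstein | bounded kernel | $\ell\lesssim (n/\log n)^{1/\beta}$ | $2$, for fixed $n$ |
| Barzilai & Shamir | sup-norm bounds on features | $\ell\le n$ | $O(1+\ell\log\ell/n)$, for fixed $(n,\ell)$ |
| Shawe-Taylor et al. | none | all | $O(1)$ in mean, for fixed $(n,\ell)$ |
| This paper | none | all | $O(1)$ for all $(n,\ell)$ at once |

### 1.2 Our Contributions

**An envelope for the whole spectrum.** Theorem 3.1 bounds all empirical eigenvalues, at all sample sizes, by one explicit random sequence. It also gives a ballot theorem for operators. The main new tool is a family of spectral functions that are concave along rank-one directions (Lemma A.1).

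**A characterization of assumption (C).** Theorem 3.3 determines exactly which spectra force (C). For every spectrum, it finds the worst-case asymptotic constant up to a universal factor.

**Consequences for kernel PCA.** Corollary 3.4 gives explicit constants. Under polynomial decay, Corollary 3.6 lowers the sample size for rate-optimal reconstruction to $n\gtrsim\ell^\beta$, which is necessary in the worst case.

## 2 Preliminaries

**Notations.** For a compact positive operator $A$, let $\mu_1(A)\ge\mu_2(A)\ge\cdots$ be its eigenvalues, padded with zeros, and let $\mu(A)$ be this sequence. We write $a^\downarrow$ for the decreasing rearrangement of $a$ and $\vee$ for the coordinatewise maximum. A function of several variables is *increasing* if it is non-decreasing in each. Schatten norms are denoted by $\|\cdot\|_p$.

### 2.1 Kernel PCA and Its Reconstruction Error

Let $k$ be a measurable kernel with separable RKHS $\mathcal H$, and let $X_1,X_2,\ldots$ be i.i.d. with law $P$. Our standing assumption is $0<\mathbb E\,k(X_1,X_1)<\infty$. Put

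$$Z_i=\Phi(X_i),\qquad \widehat\Sigma_n=\frac1n\sum_{i\le n}Z_i\otimes Z_i,\qquad \lambda_\ell=\mu_\ell(\Sigma),\qquad \widehat\lambda_{n,\ell}=\mu_\ell(\widehat\Sigma_n).$$

We call $\lambda=(\lambda_j)$ the spectrum of $(k,P)$. Any summable non-increasing sequence with sum $\Lambda>0$ is the spectrum of a *delta kernel*: take $P(\{j\})=\lambda_j/\Lambda$ on $\mathbb N$ and $k(x,y)=\Lambda\mathbf 1\{x=y\}$.

Let $\widehat\Pi_\ell$ project onto the first $\min\{\ell,\operatorname{rank}\widehat\Sigma_n\}$ empirical eigenfunctions. For $0\le s\le1$, the reconstruction error in the interpolation space $[\mathcal H]^s$ is (Anonymous, n.d., Lemma A.1)

$$R_{\widehat\Sigma,\ell,s}=\big\|\Sigma^{1/2}(I-\widehat\Pi_\ell)\Sigma^{(1-s)/2}\big\|_2^2 .$$

By the Eckart–Young theorem, any projection of rank $r$ has error at least $\sum_{j>r}\lambda_j^{2-s}$.

### 2.2 The Poisson Clock and the Envelope

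Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit-rate Poisson process independent of the data. Then $\tau_n/n\to1$ almost surely. Define

$$A_t=\frac1t\sum_{i:\,\tau_i\le t}Z_i\otimes Z_i,\qquad M_\ell=\sup_{t>0}\mu_\ell(A_t)=\sup_{n\ge1}\frac{n}{\tau_n}\widehat\lambda_{n,\ell}.$$

Each $M_\ell$ is finite, by the law of large numbers for $\operatorname{tr}A_t$.

Given i.i.d. uniform variables $U_j$ on $(0,1)$, the *envelope* of $\lambda$ is

$$(W_1,W_2,\ldots)=(\lambda_1/U_1,\ \lambda_2/U_2,\ \ldots)^\downarrow .$$

It is well defined, since $\lambda_j/U_j\to0$ almost surely by the Borel–Cantelli lemma.

## 3 Main Results

### 3.1 A Distribution-Free Envelope for the Empirical Spectrum

Markov's inequality says that a nonnegative variable with mean $\lambda$ is stochastically smaller than $\lambda/U$. Our first theorem says that the empirical spectrum obeys this bound as though its coordinates were independent. The proof is in Appendix A.1.

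**Theorem 3.1.** *For every $(k,P)$ the following hold.*

*(i) On an extension of the probability space, there are i.i.d. uniform variables $U_j$ such that, almost surely,*

$$\widehat\lambda_{n,\ell}\le\frac{\tau_n}{n}\,W_\ell\qquad\text{for all }n\ge1\text{ and all }\ell\ge1 .$$

*(ii) For every $u>\lambda_1$,*

$$\mathbb P\Big(\widehat\lambda_{n,1}<\frac{\tau_n}{n}\,u\ \text{ for all }n\Big)=\prod_{j\ge1}\Big(1-\frac{\lambda_j}{u}\Big)=\det(I-\Sigma/u).$$

*In particular, $M_1=W_1$ almost surely in the coupling of (i).*

**Remark 3.2.** For no $\ell$ can $W_\ell$ be replaced by a smaller multiple of itself. Consider the delta kernel with $D$ eigenvalues equal to $1/D$. The first arrival times of the $D$ points can be written as $-D\log(1-U_j)$. With $U_{(\ell)}$ the $\ell$-th smallest of $U_1,\ldots,U_D$,

$$M_\ell\ge\frac{1}{-D\log(1-U_{(\ell)})},\qquad W_\ell=\frac1{DU_{(\ell)}}.$$

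Both right-hand sides converge in law to $1/\tau_\ell$ as $D\to\infty$.

The factor $\tau_n/n$ cannot be dropped either. In the same example $\widehat\lambda_{1,1}=1$, whereas $\mathbb P(W_1<1)>0$ for $D\ge2$.

### 3.2 The Spectra That Force Assumption (C)

From now on all $\lambda_j$ are positive, since (C) is trivial in finite rank. Put

$$\mathcal C_n=\max_{\ell\le n}\frac{\widehat\lambda_{n,\ell}}{\lambda_\ell},\qquad \omega(\lambda)=\limsup_{\ell\to\infty}\frac{W_\ell}{\lambda_\ell}.$$

Changing finitely many $U_j$ changes only finitely many $W_\ell$. By the zero–one law, $\omega(\lambda)\in[1,\infty]$ is therefore deterministic.

We say that $\lambda$ *forces (C)* if $\sup_n\mathcal C_n<\infty$ almost surely for every $(k,P)$ with spectrum $\lambda$. For $c>1$, let

$$m_c(u)=\#\{j:\ u\le\lambda_j<cu\}.$$

**Theorem 3.3.** *Let $\lambda$ be positive, non-increasing and summable.*

*(i) Every $(k,P)$ with spectrum $\lambda$ satisfies $\limsup_n\mathcal C_n\le\omega(\lambda)$ almost surely.*

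*(ii) Some $(k,P)$ with spectrum $\lambda$ and bounded $k$ satisfies $\limsup_n\mathcal C_n\ge\frac{1-e^{-1}}{2}\,\omega(\lambda)$ almost surely.*

*(iii) $\omega(\lambda)<\infty$ if and only if, for some $c>1$,*

$$\sum_{j:\,\lambda_j<u}\lambda_j\le c\,u\,m_c(u)\quad\text{for all small }u>0, \tag{S1}$$

$$\sum_{i\ge1}c^{-m_c(2^{-i})}<\infty. \tag{S2}$$

*Hence $\lambda$ forces (C) if and only if (S1) and (S2) hold for some $c>1$. The answer is the same if only bounded kernels are allowed.*

The proof is in Appendix A.2. The two conditions exclude opposite kinds of decay.

- **Very slow decay.** If (S1) fails, sampling can collect the mass of many small eigenvalues into large empirical ones. This happens for $\lambda_j=1/(j\log^2(j+1))$. There the left side of (S1) has order $uN\log N$, where $N=\#\{j:\lambda_j\ge u\}\ge m_c(u)$. Barzilai & Shamir (2023) observed this inflation for such spectra.
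- **Very fast decay.** If (S2) fails, there are so few eigenvalues at each scale that, infinitely often, all of them overshoot together. For geometric decay $m_c$ is bounded, so (S2) fails.

The transition occurs just short of geometric decay. Suppose that $\lambda_j=\exp(-j/\log^\theta j)$ for large $j$, with $\theta>0$. Then (S1) holds for large $c$, and $m_c(2^{-i})\sim\log c\,\log^\theta i$. So this spectrum forces (C) exactly when $\theta\ge1$.

For a familiar example, take the Gaussian kernel with isotropic Gaussian inputs in $\mathbb R^d$. Its distinct eigenvalues are geometric, with multiplicities $\binom{q+d-1}{d-1}$, $q\ge0$ (Rasmussen & Williams, 2006, Section 4.3). For large $c$, both $m_c(u)$ and $u^{-1}\sum_{\lambda_j<u}\lambda_j$ have order $\log^{d-1}(1/u)$. This spectrum therefore forces (C) if and only if $d\ge2$.

### 3.3 Polynomial and Stretched Exponential Eigenvalue Decay

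For $\beta>1$, let $H_\beta=(\beta/(\beta-1))^\beta$ be the constant in Hardy's inequality. The next result is proved in Appendix A.3.

**Corollary 3.4.**

*(i) If $\lambda_j\sim aj^{-\beta}$, then $\omega(\lambda)=H_\beta$. The delta kernel with this spectrum satisfies, almost surely,*

$$\limsup_n\mathcal C_n\ge\Gamma(1-1/\beta)^\beta\ge0.65\,H_\beta .$$

*(ii) If $\lambda_j=\exp(-aj^\alpha)$ with $a>0$ and $0<\alpha<1$, then $\omega(\lambda)=e$.*

*(iii) Suppose that $\lambda_j\le aj^{-\beta}$ for all $j$. Let $0<\varepsilon<1$ and $L\in\mathbb N$. With probability at least $1-6\varepsilon^{-2}e^{-\varepsilon^2L/2}$,*

$$\widehat\lambda_{n,\ell}\le(1-\varepsilon)^{-\beta-1}H_\beta\,a\,\ell^{-\beta}\qquad\text{for all }n\ge1\text{ and all }\ell\ge L .$$

For instance, when $\beta=2$ the worst-case asymptotic constant in (C) lies between $\pi$ and $4$.

**Remark 3.5.** Anonymous (n.d., Remark 3.2) leaves (C) unverified for the centered U-statistic of Sriperumbudur & Sterge (2022). With $\bar Z$ the sample mean, that operator is

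$$\frac1{n-1}\sum_{i\le n}(Z_i-\bar Z)^{\otimes2}\preceq\frac1{n-1}\sum_{i\le n}(Z_i-\mathbb EZ_1)^{\otimes2}.$$

Our eigenvalue upper bounds therefore apply to it, with the centered spectrum and an extra factor $n/(n-1)$.

### 3.4 Reconstruction Error at Every Sample Size

**Corollary 3.6.** *Suppose that $\sup_xk(x,x)\le\kappa^2$ and $c_\beta j^{-\beta}\le\lambda_j\le C_\beta j^{-\beta}$. For each $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R_{\widehat\Sigma,\ell,s}\le C\min\{\ell,n^{1/\beta}\}^{1-(2-s)\beta}\qquad\text{for all }\ell\ge1\text{ and }s\in[0,1].$$

*For the delta kernel, the reverse inequality holds with probability at least $1-\delta$ and a constant $C'>0$. The constants depend only on $\beta,c_\beta,C_\beta,\kappa$ and $\delta$.*

The proof is in Appendix A.4. The optimal order $\ell^{1-(2-s)\beta}$ is thus reached once $n\gtrsim\ell^\beta$, and in the worst case no earlier. Anonymous (n.d., Corollary 3.4) requires $n\gtrsim\ell^{2\beta}$, and the operator Bernstein approach requires $n\gtrsim\ell^\beta\log\ell$.

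## 4 Conclusion

The possible overshoot of an empirical kernel spectrum is governed by the sequence $\lambda_j/U_j$. This yields an exact law for the running maximum of the top eigenvalue and a complete description of the spectra that force (C).

We have determined the worst-case value of $\limsup_n\mathcal C_n$ only up to a factor. The factor is below $3.2$ in general and below $1.54$ when $\lambda_j\sim aj^{-\beta}$. The exact value remains open. It would also be interesting to know which standard kernels with geometric spectra actually violate (C).

## References

Anonymous. Bounds on the reconstruction error of kernel PCA with interpolation spaces norms. Manuscript under review, n.d.

E. Araya Valdivia. Relative concentration bounds for the spectrum of kernel matrices. arXiv:1812.02108, 2018.

J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

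D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995, 2023.

D. Blackwell and L. Dubins. A converse to the dominated convergence theorem. *Illinois J. Math.*, 7, 1963.

M. Braun. Accurate error bounds for the eigenvalues of the kernel matrix. *JMLR*, 7, 2006.

H. Daniels. The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. A*, 183, 1945.

M. Dereziński, F. Liang, and M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077, 2023.

F. Hansen. An operator inequality. *Math. Ann.*, 246, 1980.

T. Kamae, U. Krengel, and G. O'Brien. Stochastic inequalities on partially ordered spaces. *Ann. Probab.*, 5, 1977.

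S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 17, 1967.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6, 2000.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II. *Ann. of Math.*, 182, 2015.

C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *JMLR*, 11, 2010.

A. Rudi, G. Canas, and L. Rosasco. On the sample complexity of subspace learning. *NeurIPS*, 2013.

B. Schölkopf, A. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Comput.*, 10, 1998.

J. Shawe-Taylor, C. Williams, N. Cristianini, and J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inf. Theory*, 51, 2005.

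B. Sriperumbudur and N. Sterge. Approximate kernel PCA: Computational versus statistical trade-off. *Ann. Statist.*, 50, 2022.

B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373, 2026.

L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

H. Wang and A. Ramdas. Positive semidefinite matrix supermartingales. arXiv:2401.15567, version of 2025.

## A Proofs of Main Results

### A.1 Proof of Theorem 3.1

In Steps 1–3 we assume that the $Z_i$ take values in $\mathbb R^D$. Call $f:[0,\infty)^D\to\mathbb R$ *admissible* if it is bounded, continuous, symmetric and increasing. For $A\succeq0$, define

$$\Psi_f(A)=\mathbb E\,f\big(\mu_1(A)/U_1,\ldots,\mu_D(A)/U_D\big).$$

This function is bounded and continuous. By Lemma A.1 below, it is concave along rank-one directions.

**Step 1: running time backwards.** Let $\eta_t=\sum_{\tau_i\le t}\delta_{Z_i}$ and $\mathcal G_t=\sigma(\eta_r:r\ge t)$. Fix $0<\rho<1$. By Poisson thinning and independence of increments, given $\mathcal G_t$, the measure $\eta_{\rho t}$ keeps each point $z_i$ of $\eta_t$ independently with probability $\rho$. Thus

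$$A_t=\frac1t\sum_iz_iz_i^{\mathsf T},\qquad A_{\rho t}=\frac1t\sum_iw_iz_iz_i^{\mathsf T}, \tag{1}$$

where the finitely many weights $w_i\in\{0,1/\rho\}$ are conditionally independent with mean one. Applying Jensen's inequality to one weight at a time gives

$$\mathbb E[\Psi_f(A_{\rho t})\mid\mathcal G_t]\le\Psi_f(A_t). \tag{2}$$

This is a statement about the conditional law, so $f$ may depend on a $\mathcal G_t$-measurable parameter.

**Step 2: the running maximum.** Let $h:[0,\infty)^D\to\mathbb R$ be bounded, continuous and increasing. For $x\in[0,\infty)^D$, the function $f_x(a)=h(x\vee a^\downarrow)$ is admissible. Put $V(x,A)=\Psi_{f_x}(A)$. Since $U_j\le1$, we have $(\mu_j(A)/U_j)_j^\downarrow\ge\mu(A)$ coordinatewise. Hence

$$V(x,A)=V(x\vee\mu(A),A)\ge h(x\vee\mu(A)). \tag{3}$$

Take times $t_1>\cdots>t_r>0$, and set $x_0=0$ and $x_i=x_{i-1}\vee\mu(A_{t_i})$. For $i\ge2$, (3) and (2) give

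$$\mathbb E\,V(x_i,A_{t_i})=\mathbb E\,V(x_{i-1},A_{t_i})\le\mathbb E\,V(x_{i-1},A_{t_{i-1}}).$$

Therefore $\mathbb E\,h(x_r)\le\mathbb E\,V(0,A_{t_1})$.

Use the grid $\{i2^{-q}:1\le i\le4^q\}$ and let $q\to\infty$. Since $t\mapsto A_t$ is right-continuous, $x_r$ increases to $(M_1,\ldots,M_D)$. Also $A_{t_1}\to\Sigma$ almost surely. Bounded convergence yields

$$\mathbb E\,h(M_1,\ldots,M_D)\le V(0,\Sigma)=\mathbb E\,h(W_1,\ldots,W_D). \tag{4}$$

**Step 3: the reverse bound for $\ell=1$.** Fix $u>\lambda_1$, $0<\rho<1$ and $t_0>0$. Put

$$t_i=\rho^it_0,\qquad F_i=\det(I-\rho A_{t_i}/u),\qquad \sigma=\inf\{i\ge0:\mu_1(A_{t_i})\ge u\}.$$

On $\{\sigma>i\}$ we have $\rho A_{t_{i+1}}\preceq A_{t_i}\prec uI$, so $F_i$ and $F_{i+1}$ lie in $[0,1]$. The determinant is affine in each weight in (1). Consequently $\mathbf 1\{\sigma>0\}F_{i\wedge\sigma}$ is a martingale with values in $[0,1]$.

On $\{\sigma=\infty\}$ this martingale tends to $1$, because $A_t=0$ for $t<\tau_1$. Hence

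$$\mathbb P(M_1<u)\le\mathbb P(\sigma=\infty)\le\mathbb E[F_0\mathbf 1\{\sigma>0\}].$$

Letting $t_0\to\infty$ and then $\rho\to1$ gives

$$\mathbb P(M_1<u)\le\prod_{j\le D}(1-\lambda_j/u). \tag{5}$$

**Step 4: general $\mathcal H$.** Almost surely, each $Z_i$ lies in the closed span of the eigenfunctions of $\Sigma$ with positive eigenvalues. Project the $Z_i$ onto the first $D$ eigenfunctions, and mark the resulting quantities by $(D)$. For each $n$, the projected Gram matrices increase to the full one. Thus $M^{(D)}_\ell\uparrow M_\ell$, while $W^{(D)}_\ell\le W_\ell$. By (4),

$$\mathbb E\,h(M_1,\ldots,M_L)\le\mathbb E\,h(W_1,\ldots,W_L)$$

for every $L$ and every bounded, continuous, increasing $h$.

Lemma B.1 gives a coupling with $M_\ell\le W_\ell$ for all $\ell$. To realize it over the original space, draw $W$ from its conditional law given $M$, and then draw $(U_j)$ from its conditional law given $W$. This proves (i).

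For $u>\lambda_1$, part (i) and (5) give

$$\prod_j(1-\lambda_j/u)=\mathbb P(W_1<u)\le\mathbb P(M_1<u)\le\mathbb P(M^{(D)}_1<u)\le\prod_{j\le D}(1-\lambda_j/u).$$

Let $D\to\infty$. The resulting product is continuous in $u$ and vanishes as $u\downarrow\lambda_1$. So $M_1$ and $W_1$ have the same atomless law. The event in (ii) lies between $\{M_1<u\}$ and $\{M_1\le u\}$, which proves the formula. Since $M_1\le W_1$, equality in law implies almost sure equality. $\square$

#### A.1.1 Technical Result for the Proof of Theorem 3.1

**Lemma A.1.** *If $f$ is admissible, $A\succeq0$ and $z\in\mathbb R^D$, then $r\mapsto\Psi_f(A+rzz^{\mathsf T})$ is concave on $[0,\infty)$.*

*Proof.* Concavity is preserved under pointwise limits, which allows two reductions.

First, replace $f(a)$ by $\mathbb E f(a_1e^{\varepsilon\zeta_1},\ldots,a_De^{\varepsilon\zeta_D})$, with independent standard normal $\zeta_j$ and $\varepsilon\downarrow0$. We may then assume that $f$ has bounded derivatives of every order in the variables $\log a_j$. In particular, $\psi(a)=\mathbb Ef(a_1/U_1,\ldots,a_D/U_D)$ is smooth on $(0,\infty)^D$.

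Second, we may assume that $A\succ0$ has simple eigenvalues and that $z$ is orthogonal to none of its eigenvectors. Then $z$ is a cyclic vector for $A$, and hence for every $A+rzz^{\mathsf T}$. The eigenvalues $a_1(r)>\cdots>a_D(r)>0$ are therefore simple and smooth in $r$.

Let $y_i$ be the coordinates of $z$ in an orthonormal eigenbasis of $A+rzz^{\mathsf T}$. The standard perturbation formulas are

$$a_i'=y_i^2,\qquad a_i''=2\sum_{j\ne i}\frac{y_i^2y_j^2}{a_i-a_j}.$$

With subscripts on $\psi$ denoting partial derivatives, they give

$$\frac{d^2}{dr^2}\psi(a(r))=\sum_i\psi_{ii}\,y_i^4+2\sum_{i<j}\frac{(a_i-a_j)\psi_{ij}+\psi_i-\psi_j}{a_i-a_j}\,y_i^2y_j^2. \tag{6}$$

We show that every coefficient in (6) is nonpositive. Define the commuting averaging operators

$$\mathsf T_ig(a)=\mathbb E\,g(\ldots,a_i/U_i,\ldots)=a_i\int_{a_i}^\infty g(\ldots,v,\ldots)\,\frac{dv}{v^2}.$$

They preserve increasing functions, and $\psi=\mathsf T_1\cdots\mathsf T_Df$. Differentiation gives

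$$a_i\,\partial_i\mathsf T_ig=\mathsf T_ig-g,\qquad a_i\,\partial_i^2\mathsf T_ig=-\partial_ig. \tag{7}$$

The second identity shows that $\psi_{ii}\le0$.

Now fix $i<j$ and write $x=a_i$ and $w=a_j$, so that $x>w$. Let $g=\prod_{q\ne i,j}\mathsf T_qf$, regarded as a function of coordinates $i$ and $j$ only. It is symmetric and increasing. By (7), $\psi-w\psi_j=\mathsf T_ig$ and $\psi-x\psi_i=\mathsf T_jg$. Differentiating these identities and using (7) again, we get

$$
\begin{aligned}
(x-w)\psi_{ij}+\psi_i-\psi_j&=\partial_i\mathsf T_ig-\partial_j\mathsf T_jg\\
&=\int_x^\infty\frac{g(v,w)-g(x,w)}{v^2}\,dv-\int_w^\infty\frac{g(x,v)-g(x,w)}{v^2}\,dv .
\end{aligned}
$$

For $v\ge x$ we have $g(v,w)=g(w,v)\le g(x,v)$, so the second integrand dominates the first. For $w\le v\le x$ the second integrand is nonnegative. The difference is therefore nonpositive, and so is (6). $\square$

### A.2 Proof of Theorem 3.3

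Write

$$N(u)=\#\{j:\lambda_j\ge u\},\qquad G(u)=\#\{j:\lambda_j/U_j\ge u\}.$$

Then $W_\ell\ge u$ if and only if $G(u)\ge\ell$. Also, since $\tau_n/n\to1$,

$$\limsup_{n\to\infty}\mathcal C_n=\limsup_{t\to\infty}\ \sup_\ell\frac{\mu_\ell(A_t)}{\lambda_\ell}\quad\text{almost surely}. \tag{8}$$

**Proof of (i).** By the strong law of large numbers in Hilbert–Schmidt norm, $\widehat\lambda_{n,\ell}\to\lambda_\ell$ for each $\ell$. Use this for $\ell\le L$ and Theorem 3.1 for $\ell>L$. We obtain

$$\limsup_n\mathcal C_n\le\max\Big\{1,\ \sup_{\ell>L}W_\ell/\lambda_\ell\Big\}.$$

Now let $L\to\infty$.

**Proof of (ii).** By scaling, assume that $\sum_j\lambda_j=1$. Put $b=1-e^{-1}$, so that $1-e^{-x}\ge bx$ on $[0,1]$. Let $S=\sum_j\lambda_j\log^2(j+1)$.

*Case $S<\infty$.* Put $q_j=\lambda_j\log^2(j+1)/S$, and let $(e_j)$ be an orthonormal sequence. On the space $\mathbb N\times\{1,2\}$:

- give $(j,1)$ probability $\lambda_j/2$ and feature vector $e_j$;
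- give $(j,2)$ probability $q_j/2$ and feature vector $\sqrt{\lambda_j/q_j}\,e_j$.

The inner product of feature vectors is a bounded kernel with spectrum $\lambda$, and every $A_t$ is diagonal.

Let $T_j$ be the first arrival time of $(j,1)$. The variables $U_j=1-e^{-\lambda_jT_j/2}$ are i.i.d. uniform, and we build $W$ from them.

Fix $0<\varepsilon<1$. Let $\mathcal E_u$ be the event that, for every $j$ with $\lambda_j\ge u$, the point $(j,2)$ arrives at least $(1-\varepsilon)q_j/u$ times by time $2/u$. This family of events is independent of $(U_j)$. By Lemma B.2,

$$\mathbb P(\mathcal E_u^c)\le\sum_{j:\,\lambda_j\ge u}2e^{-\varepsilon^2q_j/(3u)}\longrightarrow0\qquad(u\to0).$$

The limit follows from dominated convergence, since the $j$-th term is at most $2\exp(-\varepsilon^2\log^2(j+1)/(3S))$.

Assume that $\mathcal E_u$ holds, and consider any $j$ with $\lambda_j/U_j\ge u/b$.

- If $\lambda_j\ge u$, the arrivals of $(j,2)$ contribute at least $(1-\varepsilon)\lambda_j/2$ to the $j$-th diagonal entry of $A_{2/u}$.
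- If $\lambda_j<u$, then $U_j\le b\lambda_j/u\le1-e^{-\lambda_j/u}$. Thus $T_j\le2/u$, and this arrival contributes $u/2$.

In both cases the entry is at least $(1-\varepsilon)u/2$. For $u=bW_\ell$ there are at least $\ell$ such indices. So on $\mathcal E_u$,

$$\mu_\ell(A_{2/u})\ge(1-\varepsilon)\,bW_\ell/2 .$$

Condition on $(U_j)$ and choose $\ell_r\to\infty$ with $W_{\ell_r}/\lambda_{\ell_r}\to\omega(\lambda)$. The events $\mathcal E_{bW_{\ell_r}}$ have conditional probability tending to one, so almost surely infinitely many occur. Apply (8) and let $\varepsilon\to0$.

*Case $S=\infty$.* We show that the delta kernel has $\limsup_n\mathcal C_n=\infty$. Let $r_\ell=\sum_{j>\ell}\lambda_j$. If $r_\ell\le K\ell\lambda_\ell$ held for all $\ell$, then $r_{\ell-1}\ge(1+1/(K\ell))r_\ell$. This would give $r_\ell=O(\ell^{-1/K})$, and summing over dyadic blocks would give $S<\infty$.

Hence, for each $K\ge1$, infinitely many $\ell$ satisfy $r_\ell\ge4K\ell\lambda_\ell$. For such $\ell$, put $t=1/(K\lambda_\ell)$. The number of distinct points $j>\ell$ seen by time $t$ is a sum of independent Bernoulli variables with mean

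$$\sum_{j>\ell}(1-e^{-t\lambda_j})\ge b\,t\,r_\ell\ge2\ell .$$

With probability at least $1-2/\ell$, this number is at least $\ell$. In that case $\mu_\ell(A_t)\ge1/t=K\lambda_\ell$. By (8), $\limsup_n\mathcal C_n\ge K$ almost surely.

**Proof of (iii), sufficiency.** Assume (S1) and (S2), and put $K=2ec^2$. For small $u$, (S1) implies that $m=m_c(u)\ge1$. Let

$$Y=\#\{j:\lambda_j<cu,\ \lambda_j/U_j\ge Ku\}.$$

By (S1),

$$\mathbb EY\le\frac1{Ku}\sum_{\lambda_j<cu}\lambda_j\le\frac{2cm}{K}=\frac m{ec}.$$

Since $G(Ku)\le N(cu)+Y$, Lemma B.2 gives

$$\mathbb P\big(G(Ku)\ge N(u)\big)\le\mathbb P(Y\ge m)\le c^{-m_c(u)}.$$

By (S2) and the Borel–Cantelli lemma, almost surely $G(K2^{-i})<N(2^{-i})$ for all large $i$. For large $\ell$, choose $u=2^{-i}\in(\lambda_\ell,2\lambda_\ell]$. Then $G(Ku)<N(u)<\ell$, so $W_\ell<2K\lambda_\ell$. Hence $\omega(\lambda)\le2K$.

**Proof of (iii), necessity.** Let $K>\omega(\lambda)$ be a power of two. Almost surely $W_\ell<K\lambda_\ell$ for all large $\ell$. Taking $\ell=G(Ku)$, we see that almost surely

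$$G(Ku)\le N(u)\quad\text{for all small }u. \tag{9}$$

We first exclude large gaps. Suppose that $\lambda_{\ell-1}\ge K\lambda_\ell$ for infinitely many $\ell$. Almost surely, infinitely many of these indices have $U_\ell\le1/K$ and therefore $W_\ell\ge K\lambda_\ell$. This is a contradiction. It follows that $m_K(u)\ge1$ for all small $u$.

Next, $Y'=G(Ku)-N(Ku)$ is a sum of independent Bernoulli variables with mean at least $(Ku)^{-1}\sum_{\lambda_j<u}\lambda_j$. By (9), $\mathbb P(Y'\le m_K(u))\to1$ as $u\to0$. If $\mathbb EY'\ge8m_K(u)\ge8$, Lemma B.2 bounds this probability by $1/2$. Thus $\mathbb EY'<8m_K(u)$ for all small $u$, which gives (S1) with $c=8K$.

Finally, take $c=K^2$. Let $\mathcal F_i$ be the event that $U_j\le1/c$ for all $j$ with $2^{-i}\le\lambda_j<c2^{-i}$. Its probability is $c^{-m_c(2^{-i})}$. For large $i$, the event $\mathcal F_i$ implies

$$G(K^22^{-i})\ge N(2^{-i})>N(K2^{-i}).$$

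By (9), almost surely only finitely many $\mathcal F_i$ occur. The events $\mathcal F_i$ are independent when $i$ ranges over one residue class modulo $\log_2c$. The second Borel–Cantelli lemma, applied to each class, gives (S2).

Both conditions persist when $c$ increases, so they hold with a common $c$. $\square$

### A.3 Proof of Corollary 3.4

**The values of $\omega$.** Fix $c>1$, and put $Y_\ell=G(c\lambda_\ell)-N(c\lambda_\ell)$ and $d_\ell=\ell-N(c\lambda_\ell)$. Then $W_\ell\ge c\lambda_\ell$ if and only if $Y_\ell\ge d_\ell$. Moreover,

$$\mathbb EY_\ell=\frac1{c\lambda_\ell}\sum_{\lambda_j<c\lambda_\ell}\lambda_j .$$

Comparison with integrals gives

$$
\begin{aligned}
\text{in (i):}&\quad d_\ell\sim(1-c^{-1/\beta})\,\ell,&&\mathbb EY_\ell\sim\frac{c^{-1/\beta}}{\beta-1}\,\ell;\\
\text{in (ii):}&\quad d_\ell\sim\frac{\log c}{a\alpha}\,\ell^{1-\alpha},&&\mathbb EY_\ell\sim\frac{1}{a\alpha}\,\ell^{1-\alpha}.
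\end{aligned}
$$

The means grow polynomially, so Lemma B.2 and the Borel–Cantelli lemma give $Y_\ell/\mathbb EY_\ell\to1$ almost surely. The limit of $Y_\ell/d_\ell$ is strictly decreasing in $c$. It equals one at $c=H_\beta$ in (i) and at $c=e$ in (ii). These are therefore the values of $\omega$.

**The lower bound in (i).** Normalize so that $\sum_j\lambda_j=1$. The number $J_t$ of distinct points seen by time $t$ is a sum of independent Bernoulli variables, with

$$\mathbb EJ_t=\sum_j(1-e^{-t\lambda_j})\sim(at)^{1/\beta}\int_0^\infty(1-e^{-x^{-\beta}})\,dx=\Gamma(1-1/\beta)\,(at)^{1/\beta}.$$

Hence

$$\frac{\mu_{J_t}(A_t)}{\lambda_{J_t}}\ge\frac1{t\lambda_{J_t}}\longrightarrow\Gamma(1-1/\beta)^\beta$$

in probability. Pass to an almost surely convergent subsequence and apply (8). By convexity of $\log\Gamma$,

$$\Gamma(1-1/\beta)^\beta/H_\beta=\Gamma(2-1/\beta)^\beta\ge e^{-\Gamma'(2)}>0.65 .$$

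**Proof of (iii).** Put $\rho=1-\varepsilon$ and $u_\ell=aH_\beta(\rho\ell)^{-\beta}$. Then

$$\mathbb E\,G(u_\ell)\le\int_0^\infty\min\{1,ax^{-\beta}/u_\ell\}\,dx=\rho\ell .$$

Both $\rho e^{1-\rho}$ and $\rho^{-1}e^{1-1/\rho}$ are at most $e^{-\varepsilon^2/2}$. Lemma B.2 therefore gives

$$\mathbb P(W_\ell\ge u_\ell)\le e^{-\varepsilon^2\ell/2},\qquad \mathbb P(\tau_n\ge n/\rho)\le e^{-\varepsilon^2n/2}.$$

Only $n\ge L$ matters, since $\widehat\lambda_{n,\ell}=0$ for $n<\ell$. The sum of these probabilities over $\ell\ge L$ and over $n\ge L$ is at most $6\varepsilon^{-2}e^{-\varepsilon^2L/2}$. Theorem 3.1 finishes the proof. $\square$

### A.4 Proof of Corollary 3.6

The constant $C$ may change from line to line. Put $p=2-s$ and $Q=I-\widehat\Pi_\ell$, and let $\Delta$ be the positive part of $\Sigma-2\widehat\Sigma_n$. By Lemma B.3,

$$R_{\widehat\Sigma,\ell,s}=\operatorname{tr}\big(Q\Sigma Q\cdot Q\Sigma^{p-1}Q\big)\le\|Q\Sigma Q\|_p^p ,$$

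with equality when $p=1$. Since $\Sigma\preceq2\widehat\Sigma_n+\Delta$, it follows that

$$R_{\widehat\Sigma,\ell,s}^{1/p}\le2\Big(\sum_{j>\ell}\widehat\lambda_{n,j}^p\Big)^{1/p}+\|\Delta\|_p. \tag{10}$$

**The first term.** Apply Corollary 3.4(iii) with $\varepsilon=1/2$ and $L$ large in terms of $\delta$. For $j<L$, use $\widehat\lambda_{n,j}\le\kappa^2$. With probability at least $1-\delta/2$, we get $\widehat\lambda_{n,j}\le Cj^{-\beta}$ for all $j$. The sum in (10) is then at most $C\ell^{1-p\beta}$ for all $\ell$ and all $p\in[1,2]$.

**The second term.** Let $\nu(u)$ be the number of eigenvalues of $\Delta$ that exceed $u>0$. Since $\Sigma-2\widehat\Sigma_n\preceq\Sigma$, we have $\nu(u)\le N(u)\le Cu^{-1/\beta}$. For a second bound, put

$$v_i=(\Sigma+uI)^{-1/2}Z_i,\qquad T=\Sigma(\Sigma+uI)^{-1},\qquad \xi_i=T-v_i\otimes v_i,\qquad B=\frac1n\sum_{i\le n}\xi_i .$$

The operator $\Sigma-2\widehat\Sigma_n-uI$ is congruent to $2B-I$. Hence $\nu(u)\le16\operatorname{tr}B^4$.

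With $b=\kappa^2/u$, we have

$$\mathbb E\xi_i=0,\qquad \|\xi_i\|_\infty\le b,\qquad \mathbb E\xi_i^2\preceq bT\preceq bI,\qquad \operatorname{tr}T\le Cu^{-1/\beta}.$$

Expand the fourth power and use $\operatorname{tr}(\xi_1\xi_2\xi_1\xi_2)\le\operatorname{tr}(\xi_1^2\xi_2^2)$. This gives

$$\mathbb E\operatorname{tr}B^4\le\frac{\mathbb E\operatorname{tr}\xi_1^4}{n^3}+\frac{3\operatorname{tr}\big[(\mathbb E\xi_1^2)^2\big]}{n^2}\le\Big(\frac{b^3}{n^3}+\frac{3b^2}{n^2}\Big)\operatorname{tr}T .$$

Use this bound when $b\le n$ and the first bound otherwise. Then $\mathbb E\nu(u)\le Cu^{-1/\beta}\min\{1,(nu)^{-2}\}$. For $p\in\{1,2\}$,

$$\mathbb E\operatorname{tr}\Delta^p=\int_0^\infty pu^{p-1}\,\mathbb E\nu(u)\,du\le Cn^{1/\beta-p}.$$

By Markov's inequality, $\operatorname{tr}\Delta^p\le Cn^{1/\beta-p}$ for both values of $p$ with probability at least $1-\delta/2$. Hölder's inequality extends this to all $p\in[1,2]$. Substituting in (10) proves the upper bound.

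**The lower bound.** For the delta kernel,

$$\mathbb E\operatorname{rank}\widehat\Sigma_n\le\sum_j\min\{1,n\lambda_j/\Lambda\}\le Cn^{1/\beta}.$$

By Markov's inequality, with probability at least $1-\delta$, every $\widehat\Pi_\ell$ has rank at most $\min\{\ell,Cn^{1/\beta}\}$. The Eckart–Young bound of Section 2.1 gives the claim. $\square$

## B Auxiliary Results

**Lemma B.1 (Strassen's theorem).** *Let $M$ and $W$ be random sequences in $[0,\infty)^{\mathbb N}$. Suppose that $\mathbb Eh(M)\le\mathbb Eh(W)$ for every bounded, continuous, increasing function $h$ of finitely many coordinates. Then $M$ and $W$ can be coupled so that $M_\ell\le W_\ell$ for all $\ell$.*

*Proof.* Let $F\subset[0,\infty)^L$ be closed, with increasing indicator. The functions $(1-q\operatorname{dist}(\cdot,F))_+$ are continuous and increasing, and they tend to $\mathbf 1_F$ as $q\to\infty$. So $(M_\ell)_{\ell\le L}$ gives $F$ no more mass than $(W_\ell)_{\ell\le L}$ does. By Kamae et al. (1977, Theorem 1), there is a coupling in which the first $L$ coordinates are ordered. Extend it to the full sequences by conditional laws. The set of all couplings is weakly compact, and any limit point as $L\to\infty$ orders every coordinate. $\square$

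**Lemma B.2 (Chernoff and Chebyshev bounds).** *Let $Y$ be a Poisson variable or a sum of independent Bernoulli variables, with mean $y\in(0,\infty)$. For $m\in\mathbb N$ and $0<\varepsilon<1$,*

$$\mathbb P(Y\ge m)\le(ey/m)^m,\qquad \mathbb P(|Y-y|\ge\varepsilon y)\le2e^{-\varepsilon^2y/3},\qquad \mathbb P(Y\le y/2)\le4/y .$$

*If $y\le\rho m$ with $\rho<1$, then $\mathbb P(Y\ge m)\le(\rho e^{1-\rho})^m$. Also, $\mathbb P(\tau_n\ge xn)\le(xe^{1-x})^n$ for $x>1$.*

**Lemma B.3 (Hansen, 1980).** *If $A\succeq0$ is bounded, $Q$ is an orthogonal projection and $0<r\le1$, then $QA^rQ\preceq(QAQ)^r$.*
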